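# Matroid rank functions, pairwise independence and correlation gap with arbitrary marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we bound the pairwise independent correlation gap of matroid rank functions for any number of random inputs and any marginal probabilities. The gap compares the largest expected value of a function under arbitrary dependence with its largest expected value under pairwise independence. Ramachandra and Natarajan proved a bound of $4k/(4k-1)$ for $k$-uniform matroids with identical marginals. For unweighted rank functions and arbitrary marginals, we show that the gap is at most: (a) $4k/(4k-1)$ for the $k$-fold union of any matroid, and in particular for $k$-uniform matroids, and (b) $4\rho/(3\rho+\gamma-2)$ for any matroid of rank $\rho$ and girth $\gamma$ with $2\le\gamma\le\rho+1$. Both bounds are attained for every value of the parameters. They follow from one theorem, which charges a loss of $1/4$ to each step in a chain of cyclic flats. For weighted rank functions we prove bounds of $2k/(2k-1)$ for $k$-uniform matroids and $k/(k-1)$ for $k$-fold unions with $k\ge2$. The tight weighted constant is left as a conjecture.

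**Keywords:** Matroids, pairwise independence, correlation gap, cyclic flats, distributionally robust optimization, linear programming

## 1. Introduction

The correlation gap measures how much expected value a set function loses when its random inputs are required to be independent. For monotone submodular functions it is at most $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). Ramachandra and Natarajan (2022, 2025) relaxed the requirement to pairwise independence, proved a bound of $4/3$ in several cases, and conjectured it in general. The conjecture holds for four inputs (Ramachandra, 2026) and fails for five (Ramachandra and Natarajan, 2026). As the number of inputs grows, the worst case returns to $e/(e-1)$, even for coverage functions (Ramachandra, 2026). An improved bound for all dimensions and all marginals must therefore use the structure of the function. In this paper, we prove such bounds for matroid rank functions.

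### 1.1. Preliminaries

Let $[n]=\{1,\dots,n\}$, $x(A)=\sum_{i\in A}x_i$ and $(a)_+=\max(a,0)$. We write $1_S$ for the indicator vector of $S$ and $1_i$ for $1_{\{i\}}$. A random set $S\subseteq[n]$ has marginals $x$ if $\mathbb P(i\in S)=x_i$ for all $i$. It is pairwise independent if also $\mathbb P(i,l\in S)=x_ix_l$ for all $i\ne l$.

**Definition 1 (Continuous extensions)** *For a set function $f$ and $x\in[0,1]^n$, the concave closure $f^+(x)$ is the maximum of $\mathbb E f(S)$ over random sets with marginals $x$. The maximum and minimum over pairwise independent random sets with marginals $x$ are denoted by $f^{++}(x)$ and $f^{--}(x)$. The pairwise independent correlation gap is $f^+(x)/f^{++}(x)$, with $0/0=1$.*

The following is the result that we strengthen.

**Theorem 2** *[Ramachandra and Natarajan (2022), Theorem 29] Let $f(S)=\min(|S|,k)$ with $k\in[n]$. If $x_1=\dots=x_n$, then $f^+(x)/f^{++}(x)\le4k/(4k-1)$. Equality holds when $n=2k$ and all marginals equal $1/2$.*

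**Remark 3** *For $k=1$, identical marginals are not needed (Ramachandra and Natarajan, 2023). For $k\ge2$, the proof of Theorem 2 rests on a closed form for $f^{++}(x)$ that is specific to identical marginals.*

## 2. Matroid rank functions with pairwise independent random inputs

### 2.1. Matroids and their height

The standard facts in this subsection can be found in Oxley (2011) and Schrijver (2003). Let $M$ be a matroid on $[n]$ with rank function $f$. Its restriction to $A$ is $M|A$, its contraction by $A$ is $M/A$, and its girth is the size of a smallest circuit. The convex hulls of its independent sets and of its bases are
$$P(M)=\{x\ge0: x(A)\le f(A)\ \ \forall A\subseteq[n]\},\qquad B(M)=\{x\in P(M):x([n])=f([n])\}.$$
A set $A$ is tight at $x\in P(M)$ if $x(A)=f(A)$, and unions of tight sets are tight. Every edge of $B(M)$ is parallel to some $1_i-1_l$. For $w\in\mathbb R^n_+$, the weighted rank $f_w(S)$ is the largest weight of an independent subset of $S$.

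Let $N$ be a matroid with rank function $r$. Its $k$-fold union $N^k$ is the matroid whose independent sets are the unions of $k$ independent sets of $N$. The matroid union theorem gives its rank function and polytope:
$$f(S)=\min_{T\subseteq S}\big(|S\setminus T|+k\,r(T)\big),\qquad P(N^k)=\{x\in[0,1]^n:x(A)\le k\,r(A)\ \ \forall A\}.\tag{1}$$
The $k$-uniform matroid is the $k$-fold union of the $1$-uniform matroid.

**Definition 4 (Height)** *A cyclic flat is a flat that is a union of circuits, possibly the empty union. The height $h(M)$ is the largest $h$ for which $M$ has cyclic flats $Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_h$.*

### 2.2. Key contributions

Our main result, Theorem 13, bounds the gap in terms of the height. With its corollaries, it gives the following for every $n$ and every $x\in[0,1]^n$:

a) $f^+(x)-f^{++}(x)\le h(M)/4$ for the rank function of any matroid $M$.

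b) $f^+(x)/f^{++}(x)\le4k/(4k-1)$ for the rank function of any $k$-fold union. Thus Theorem 2 extends to arbitrary marginals and to a much larger class of matroids, with no loss in the constant.

c) $f^+(x)/f^{++}(x)\le4\rho/(3\rho+\gamma-2)$ for the rank function of any matroid of rank $\rho$ and girth $\gamma$, where $2\le\gamma\le\rho+1$.

Each bound is attained for every value of its parameters.

The proofs do not construct distributions explicitly. We choose a worst-case marginal vector and study an optimal dual solution there. Second-order optimality in the marginals represents this dual solution by vectors in Euclidean space, and the bounds follow from the geometry of these vectors.

Section 3 treats uniform matroids, Section 4 general matroids, and Section 5 weighted rank functions. Section 6 concludes with a conjecture.

### 2.3. Applications and related work

1. *Distributionally robust optimization:* Ramachandra and Natarajan (2022) consider the $k$-sum problem $\min_{y\in\mathcal Y}f_y^{++}(x)$, where $\mathcal Y\subseteq\{0,1\}^n$, $c\ge0$ and
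$$f_y(S)=\max_{T\subseteq S,\ |T|\le k}\ \sum_{i\in T}c_iy_i.$$
They show that a minimizer $y^+$ of $f_y^+(x)$ is a $4/3$-approximation when $k=1$, or when the marginals are sufficiently small or large. Each $f_y$ is a weighted rank function of the $k$-uniform matroid, so Theorem 17 gives
$$f^{++}_{y^+}(x)\le\min_{y\in\mathcal Y}f^+_y(x)\le\frac{2k}{2k-1}\min_{y\in\mathcal Y}f_y^{++}(x)$$
for all marginals. The factor is at most $4/3$ for $k\ge2$ and tends to one as $k$ grows.

2. *Mutual independence:* With mutually independent inputs, the worst-case gap of $k$-uniform matroids is $1+\Theta(k^{-1/2})$. Yan (2011) used this to analyze posted-price mechanisms, and Chekuri et al. (2024) extended the bound to $k$-fold unions. Husić et al. (2024) introduced rank and girth as parameters for the correlation gap and gave upper and lower bounds. Our choice of matroid classes follows these papers.

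3. *Worst-case pairwise independent priors:* Dughmi et al. (2023) and Gupta et al. (2024) study selection problems in which a guarantee must hold for every pairwise independent distribution. That is a different question, since $f^{++}$ refers to the distribution with the largest expected value.

### 2.4. Loss functions and certificates

Define the loss $\nu_w(S)=w(S)-f_w(S)$, and write $\nu(S)=|S|-f(S)$ for unit weights. Then $f_w^{++}(x)=w\cdot x-\nu_w^{--}(x)$. The next lemma shows that it suffices to bound the loss on $P(M)$.

**Lemma 5** *(i) Let $0\le y\le x\le 1$. Any pairwise independent $T$ with marginals $y$ can be coupled with a pairwise independent $S\supseteq T$ with marginals $x$.*

*(ii) For every $x\in[0,1]^n$ there is $y\in P(M)$ with $f_w^+(x)=w\cdot y$ and $f_w^{++}(x)\ge w\cdot y-\nu_w^{--}(y)$.*

**Proof** See Appendix A.1. ■

A *minorant* of a set function $g$ is a polynomial
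$$q(y)=\lambda_0+\sum_i\lambda_iy_i+\sum_{i<l}\lambda_{il}y_iy_l\tag{2}$$
with $q(1_S)\le g(S)$ for all $S$. By linear programming duality, $g^{--}(x)$ is the maximum of $q(x)$ over all minorants. We call a maximizer a *certificate at $x$*. A certificate satisfies $q\le g^{--}$ on $[0,1]^n$, with equality at $x$. By complementary slackness, $q(1_S)=g(S)$ on the support of any distribution attaining $g^{--}(x)$.

The minorants form a polyhedron that does not depend on $x$. It contains no line, since a polynomial (2) that vanishes on $\{0,1\}^n$ is zero. Hence $g^{--}$ is a maximum of finitely many polynomials and is continuous.

### 2.5. Two key lemmas

The first lemma applies the classical description of squared Euclidean distances due to Schoenberg (1935).

**Lemma 6** *Suppose a polynomial $q$ of the form (2) has a local maximum at $x$ on the hyperplane $\{y:y([n])=x([n])\}$. Then there are $\lambda\in\mathbb R$ and Euclidean vectors $u_1,\dots,u_n$ such that, for all $z\in\mathbb R^n$ and all vectors $c$,*
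$$q(x+z)=q(x)+\lambda s+s\sum_iz_i\|u_i-c\|^2-\Big\|\sum_iz_i(u_i-c)\Big\|^2,\qquad s=z([n]).\tag{3}$$
*In particular, for nonzero $y\ge0$,*
$$q(x\pm y)=q(x)+y([n])\big(\sigma(y)\pm\lambda\big),\qquad\text{where }\ \sigma(y)=\min_c\sum_iy_i\|u_i-c\|^2.\tag{4}$$

**Proof** The first-order condition says that all partial derivatives of $q$ at $x$ have a common value $\lambda$. The second-order condition says that $Q(z)=\sum_{i<l}\lambda_{il}z_iz_l$ is nonpositive on the subspace $s=0$. So there are vectors $u_i$ with $Q(z)=-\|\sum_iz_iu_i\|^2$ on this subspace. Taking $z=1_i-1_l$ gives $\lambda_{il}=\|u_i-u_l\|^2$. For arbitrary $z$, expanding
$$Q(z)=\tfrac12\sum_{i,l}z_iz_l\|(u_i-c)-(u_l-c)\|^2$$
gives (3). For (4), let $c$ be the $y$-weighted mean of the $u_i$. This choice attains $\sigma(y)$ and makes the last term of (3) vanish. ■

The second lemma uses pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2007).

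**Lemma 7** *Let $x\in B(M)$ and $a\in\mathbb R^n$, and let $c,u_1,\dots,u_n$ be Euclidean vectors. There is a basis $S$ such that $z=1_S-x$ has $z_i=0$ whenever $x_i\in\{0,1\}$, and*
$$\Big\|\sum_iz_iu_i\Big\|^2-a\cdot z\le2\sum_ix_i(1-x_i)\|u_i-c\|^2.$$

**Proof** Define
$$\Psi(y)=\Big\|\sum_i(y_i-x_i)u_i\Big\|^2-a\cdot(y-x)+2\sum_iy_i(1-y_i)\|u_i-c\|^2.$$
Its second derivative along $1_i-1_l$ is $2\|u_i-u_l\|^2-4\|u_i-c\|^2-4\|u_l-c\|^2\le0$.

If $y\in B(M)$ is not a vertex, it lies in the relative interior of a face that has an edge. Since $\Psi$ is concave in the direction of that edge, we can move $y$ to the boundary of the face without increasing $\Psi$. Starting at $x$ and repeating, we reach a vertex $1_S$ of the smallest face containing $x$, with $\Psi(1_S)\le\Psi(x)$. This is the claim. ■

## 3. Upper bound for $k$-uniform matroids, general $x$

For any integer $k$, let $L_k=g^{--}$ with $g(S)=(|S|-k)_+$. Throughout this section, $t=x([n])-k$. We use two identities:
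$$L_k(x)=L_{k-x_i}(x_{-i})\quad\text{if }x_i\in\{0,1\},\qquad\qquad L_k(x)=t+L_{n-k}(1_{[n]}-x).\tag{5}$$
Here $x_{-i}$ omits coordinate $i$. The first identity removes a deterministic input and leaves $t$ unchanged. The second replaces $S$ by its complement.

### 3.1. Analysis with $|t|\ge1$

**Lemma 8** *If $t\le-1$, then $L_k(x)=0$. If $t\ge1$, then $L_k(x)=t$.*

**Proof** By (5) it suffices to prove the first statement. We use induction on $n$, the case $n=0$ being trivial. Let $x$ maximize $L_k$ over $D=\{y\in[0,1]^n:y([n])\le k-1\}$, and suppose $L_k(x)>0$.

By induction and (5), $L_k$ vanishes at every point of $D$ with a coordinate in $\{0,1\}$. Hence $x\in(0,1)^n$. Let $q$ be a certificate at $x$, so that $x$ also maximizes $q$ over $D$.

Suppose $x([n])<k-1$. As a function of the first coordinate, $q$ is affine with an interior maximum, so it is constant. Lowering $x_1$ to zero then gives a point where $L_k\ge q>0$, which is impossible. Therefore $x([n])=k-1>0$, and $n\ge k$.

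Apply Lemma 6, and translate the vectors so that $\sum_ix_iu_i=0$. Then $\sigma(x)=\sum_ix_i\|u_i\|^2$. Since $q(0)\le0<q(x)$, equation (4) gives $\lambda>\sigma(x)$. Write $u(S)=\sum_{i\in S}u_i$. For $|S|=k$, equation (3) with $s=1$ and $c=0$ gives
$$0\ge q(1_S)=q(x)+\lambda-\sigma(x)+\sum_{i\in S}\|u_i\|^2-\|u(S)\|^2.$$
Consequently
$$\|u(S)\|^2-\sum_{i\in S}\|u_i\|^2>0\qquad\text{for all }S\text{ with }|S|=k.\tag{6}$$

Choose a $k$-element set $S$ that minimizes the left side of (6). Put
$$W=u(S),\qquad b=\sum_{i\in S}(1-x_i)u_i,\qquad\beta=x([n]\setminus S).$$
Then $\sum_{i\in S}(1-x_i)=1+\beta$ and $\sum_{l\notin S}x_lu_l=b-W$. Exchanging $i\in S$ for $l\notin S$ cannot decrease the left side of (6), so $\langle W-u_i,u_l-u_i\rangle\ge0$. Multiplying by $(1-x_i)x_l$ and summing, we get
$$0\le\sum_{i\in S}(1-x_i)\langle W-u_i,\ b-W-\beta u_i\rangle=-\|W-b\|^2-\beta\|W\|^2+\beta\sum_{i\in S}(1-x_i)\|u_i\|^2.$$
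If $\beta>0$, this yields $\|W\|^2\le\sum_{i\in S}(1-x_i)\|u_i\|^2$. If $\beta=0$, then $W=b$ is a convex combination with weights $1-x_i$, and the same inequality follows from convexity. In both cases (6) is contradicted. ■

### 3.2. Main result for uniform matroids

**Theorem 9** *For every integer $k$ and every $x\in[0,1]^n$ with $|t|\le1$, we have $L_k(x)\le(1+t)^2/4$. Consequently, for $f(S)=\min(|S|,k)$ with $k\in[n]$ and every $x\in[0,1]^n$,*
$$f^+(x)-f^{++}(x)\le\tfrac14\big(1-|t|\big)_+^2.$$

**Proof** The second statement follows from the first and Lemma 8, because $f^+(x)\le\min(x([n]),k)$ and $f^{++}(x)=x([n])-L_k(x)$.

We prove the first statement by induction on $n$. If $k\le0$ or $k\ge n$, then $L_k(x)=(t)_+\le(1+t)^2/4$. This covers $n\le1$, and we may assume $0<k<n$.

*Step 1: A worst-case marginal vector.* Let $K=\{y\in[0,1]^n:|y([n])-k|\le1\}$, and define
$$\varphi_R(\tau)=\frac{(R+\tau)^2}{4R}\qquad\text{for }R\ge1,\ |\tau|\le1.$$
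This is strictly increasing in $R$ and tends to infinity uniformly in $\tau$. Let $R\ge1$ be the least number for which $L_k(y)\le\varphi_R(y([n])-k)$ on $K$. We must show $R=1$, so suppose $R>1$.

By continuity and compactness, some $x\in K$ satisfies
$$L_k(x)=\varphi_R(t)>\varphi_1(t).\tag{7}$$
Lemma 8 rules out $|t|=1$. Induction and (5) rule out a coordinate in $\{0,1\}$. Thus $x$ lies in the interior of $K$.

*Step 2: Unit vectors.* Let $q$ be a certificate at $x$. The quadratic polynomial $(R+y([n])-k)^2-4Rq(y)$ is nonnegative near $x$ and vanishes at $x$. Each $y_i^2$ has coefficient one in it. So there are unit vectors $u_1,\dots,u_n$ with
$$(R+y([n])-k)^2-4Rq(y)=\Big\|\sum_i(y_i-x_i)u_i\Big\|^2\qquad\text{for all }y\in\mathbb R^n.$$
Define
$$p=\sum_ix_iu_i,\qquad p'=\sum_i(1-x_i)u_i,\qquad d(S)=u(S)-p,\qquad j(S)=|S|-k.$$
Since $(R+j)^2-4R(j)_+=(R-|j|)^2$, the minorant inequalities become
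$$\|d(S)\|\ge\big|R-|j(S)|\big|\qquad\text{for all }S\subseteq[n].\tag{8}$$
Let $\theta$ be a distribution attaining $L_k(x)$. Equality holds in (8) on its support. Also
$$\mathbb E_\theta(j)_+=\varphi_R(t)>0,\qquad\mathbb E_\theta(-j)_+=\varphi_R(t)-t=\varphi_R(-t)>0.$$
So the support contains sets with $j>0$ and sets with $j<0$.

*Step 3: The support of $\theta$.* Let $S$ be in the support, with $j=j(S)>0$.

Suppose first that $j<R$, so $\|d(S)\|=R-j>0$. For each $i\in S$, applying (8) to $S\setminus\{i\}$ gives $\|d(S)-u_i\|\ge\|d(S)\|+1$. This is equality in the triangle inequality, so every $u_i$ with $i\in S$ equals $c=-d(S)/\|d(S)\|$. Then $p=u(S)-d(S)=(k+R)c$. This contradicts $\|p\|\le x([n])<k+1$.

Hence $j\ge R$ and $\|d(S)\|=j-R$. We have $p'=d([n])=d(S)+u([n]\setminus S)$, so (8) and the triangle inequality give
$$n-k-R\le\|p'\|\le(j-R)+(n-k-j)=n-k-R.$$
Thus $\|p'\|=n-k-R$, and $u_i$ is a positive multiple of $p'$ for every $i\notin S$.

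The substitution $(x,k,S)\mapsto(1_{[n]}-x,\ n-k,\ [n]\setminus S)$ changes the signs of $d$ and $j$ and exchanges $p$ with $p'$. The same argument therefore applies to any support set $S$ with $j(S)<0$. It shows that $\|p\|=k-R$, and that $u_i$ is a positive multiple of $p$ for every $i\in S$.

*Step 4: At most two distinct vectors.* Let $I$ be the set of indices for which $u_i$ is a positive multiple of $p$. Define $I'$ in the same way for $p'$.

Suppose some $i$ lies outside $I\cup I'$. By Step 3, $i$ belongs to every support set with $j>0$ and to no support set with $j<0$. Pairwise independence then gives
$$L_k(x)=\mathbb E_\theta\big[\mathbb 1_{i\in S}\,(|S|-k)\big]=x_i(1+t-x_i)\le\frac{(1+t)^2}4,$$
contrary to (7). Hence $I\cup I'=[n]$.

*Step 5: A violated constraint.* If all the $u_i$ are equal, every $k$-element set has $\|d(S)\|=|t|<R$, which violates (8).

Otherwise $I$ and $I'$ are nonempty and disjoint, with $u_i=c$ on $I$ and $u_i=c'\ne c$ on $I'$. The vector $p=x(I)c+x(I')c'$ is a multiple of $c$, and $x(I')>0$, so $c'=-c$. By Step 3,
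$$(2|I|-n)c=p+p'=(k-R)c-(n-k-R)c=(2k-n)c.$$
Thus $|I|=k$. Let $S$ be obtained from $I$ by exchanging one element for an element of $I'$. Then $j(S)=0$ and $d(S)=(k-2)c-(k-R)c=(R-2)c$. Since $R>1$, we have $|R-2|<R$, which again violates (8). Therefore $R=1$. ■

**Remark 10** *Every $S$ satisfies $(|S|-k)_+\ge\mathbb 1_{i\in S}(|S|-k)$, so $L_k(x)\ge x_i(1+t-x_i)$ for all $i$. Hence $L_k(x)=(1+t)^2/4$ whenever some marginal equals $(1+t)/2$.*

## 4. Upper bound for general matroids, general $x$

### 4.1. Analysis on the base polytope

We split the matroid along tight sets. A piece that cannot be split is either uniform, and is covered by Theorem 9, or has height at least two. In the second case the cruder bound $1/2$ on the loss is enough.

**Lemma 11** *(i) $h(M)\ge h(M|A)+h(M/A)$ for every $A\subseteq[n]$.*

*(ii) If $n\ge1$ and $M$ has no loops or coloops, then $h(M)\ge1$. If moreover $h(M)=1$, then $M$ is uniform.*

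**Proof** See Appendix A.2. ■

**Lemma 12** *For every matroid $M$ and every $x\in B(M)$, we have $\nu^{--}(x)\le h(M)/4$.*

**Proof** We use induction on $n$. For $n\le1$, the vector $x$ is the indicator of a basis and the loss is zero. Let $n\ge2$. We may assume that $x$ maximizes $\nu^{--}$ over $B(M)$.

Suppose a nonempty proper subset $A$ is tight. The restrictions of $x$ to $A$ and to its complement lie in $B(M|A)$ and $B(M/A)$. Submodularity gives $f(S)\ge f(S\cap A)+f(S\cup A)-f(A)$, that is,
$$\nu(S)\le\nu_{M|A}(S\cap A)+\nu_{M/A}(S\setminus A).$$
Draw optimal pairwise independent sets for the two minors, independently of each other. Their union is pairwise independent with marginals $x$. Induction and Lemma 11(i) give the bound.

Now suppose no nonempty proper subset is tight. Then $0<x_i<1$ for all $i$, since $x_i=1$ would make $\{i\}$ tight and $x_i=0$ would make $[n]\setminus\{i\}$ tight. In particular $M$ has no loops or coloops. If $h(M)=1$, then $M$ is uniform, and Theorem 9 with $t=0$ gives $\nu^{--}(x)\le1/4$. By Lemma 11(ii), it remains to prove $\nu^{--}(x)\le1/2$ when $h(M)\ge2$.

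Let $\rho=f([n])$, so $0<\rho<n$, and let $q$ be a certificate at $x$. The polytope $B(M)$ contains a neighborhood of $x$ in the hyperplane $y([n])=\rho$, so Lemma 6 applies. We have $q(x)\ge0$, $q(0)\le0$ and $q(1_{[n]})\le n-\rho$. Using (4) at $0$ and at $1_{[n]}$, we obtain
$$\sigma(x)\le\lambda,\qquad\lambda+\sigma(1_{[n]}-x)\le1.$$

Let $c_1$ and $c_0$ attain $\sigma(x)$ and $\sigma(1_{[n]}-x)$, and put $c=(c_0+c_1)/2$. The Cauchy–Schwarz inequality gives
$$4\|u_i-c\|^2=\|(u_i-c_1)+(u_i-c_0)\|^2\le\frac{\|u_i-c_1\|^2}{1-x_i}+\frac{\|u_i-c_0\|^2}{x_i}.$$
Multiplying by $x_i(1-x_i)$ and summing, we get
$$4\sum_ix_i(1-x_i)\|u_i-c\|^2\le\sigma(x)+\sigma(1_{[n]}-x)\le1.$$
By Lemma 7 with $a=0$, there is a basis $S$ for which $z=1_S-x$ satisfies $\|\sum_iz_iu_i\|^2\le1/2$. Equation (3) with $s=0$ now gives $0\ge q(1_S)\ge q(x)-1/2$, as required. ■

### 4.2. Main result

**Theorem 13** *Let $f$ be the rank function of a matroid $M$ on $[n]$, and let $x\in[0,1]^n$.*

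*i) $f^+(x)-f^{++}(x)\le h(M)/4$.*

*ii) If $\kappa\ge1$ satisfies $f(A)\ge\kappa\,h(M|A)$ for all $A\subseteq[n]$, then*
$$\frac{f^+(x)}{f^{++}(x)}\le\frac{4\kappa}{4\kappa-1}.$$

**Proof** We show that a worst case is supported on a tight set. Husić et al. (2024) use a reduction of this kind for mutual independence.

Fix $\delta\ge0$. Among the maximizers of $\nu^{--}(y)-\delta\,y([n])$ over $P(M)$, choose $y^*$ with smallest support. Let $q$ be a certificate at $y^*$, and let $A$ be the largest tight set at $y^*$.

Suppose $y_i^*>0$ for some $i\notin A$. No tight set contains $i$, so this coordinate can move in both directions within $P(M)$. The function $q(y)-\delta\,y([n])$ is affine along this line and is maximized over $P(M)$ at $y^*$, so it is constant along the line. Setting coordinate $i$ to zero gives a maximizer with smaller support, a contradiction.

Thus $y^*$ vanishes outside $A$, and its restriction to $A$ lies in $B(M|A)$. Lemma 12 gives
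$$\nu^{--}(y)-\delta\,y([n])\le\tfrac14h(M|A)-\delta f(A)\qquad\text{for all }y\in P(M).$$
For $\delta=0$, the right side is at most $h(M)/4$ by Lemma 11(i). For $\delta=1/(4\kappa)$, it is nonpositive under the assumption in (ii). Lemma 5(ii) with unit weights now gives both statements. ■

**Corollary 14 ($k$-fold unions)** *Let $f$ be the rank function of the $k$-fold union of any matroid. Then $f^+(x)/f^{++}(x)\le4k/(4k-1)$ for all $x\in[0,1]^n$. The bound is attained by $f(S)=\min(|S|,k)$ for every $n\ge k+1$.*

**Proof** Let $M=N^k$, and let $Z$ be a union of circuits of $M$. Suppose the minimum in (1) for $f(Z)$ is attained at some $T\subsetneq Z$. Then deleting an element of $Z\setminus T$ lowers the rank of $Z$. This is impossible, because the element lies in a circuit within $Z$.

So $f(Z)=k\,r(Z)$ is a multiple of $k$. Ranks increase strictly along a chain of flats of $M|A$, and hence $f(A)\ge k\,h(M|A)$. Apply Theorem 13 with $\kappa=k$.

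For attainment, take two marginals equal to $1/2$, another $k-1$ equal to one, and the rest equal to zero. Then $f^+(x)=k$ and $f^{++}(x)=k-1/4$. ■

**Corollary 15 (Rank and girth)** *Let $f$ be the rank function of a matroid of rank $\rho$ and girth $\gamma$, where $2\le\gamma\le\rho+1$. Then, for all $x\in[0,1]^n$,*
$$\frac{f^+(x)}{f^{++}(x)}\le\frac{4\rho}{3\rho+\gamma-2}.$$
*For every such pair $(\rho,\gamma)$, some matroid and some marginal vector attain the bound.*

**Proof** Let $Z_0\subsetneq\dots\subsetneq Z_h$ be cyclic flats of $M|A$ with $h\ge1$. The flat $Z_1$ contains a circuit, so $f(Z_1)\ge\gamma-1$ and $f(A)\ge h+\gamma-2$. (The same count appears in Knauer et al., 2026, Lemma 13.) Hence
$$\frac{h}{f(A)}\le1-\frac{\gamma-2}{f(A)}\le\frac{\rho-\gamma+2}{\rho}.$$
Theorem 13 with $\kappa=\rho/(\rho-\gamma+2)$ gives the bound.

For attainment we use the union of a uniform matroid and a partition matroid, a type of example also used by Husić et al. (2024). Put $m=\rho-\gamma+2$. The ground set consists of a set $D$ of $\gamma-2$ elements and $m$ further disjoint pairs. Let $\pi(S)$ be the number of pairs that $S$ meets. The union of the matroid with rank function $\pi$ and the $(\gamma-2)$-uniform matroid has rank function
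$$f(S)=\min\big(|S|,\ \gamma-2+\pi(S)\big).$$
Its rank is $\rho$. A dependent set must meet a pair and so has at least $\gamma$ elements, while $D$ together with one pair is dependent. Thus the girth is $\gamma$.

Let $x_i=1$ on $D$ and $x_i=1/2$ elsewhere. Then $f(S)=\gamma-2+\pi(S)$ almost surely. Choosing exactly one element from each pair gives $f^+(x)=\rho$. Under pairwise independence, each pair is met with probability $3/4$. So $f^{++}(x)=\rho-m/4=(3\rho+\gamma-2)/4$. ■

**Remark 16** *The last example has height at most $m$ and loses exactly $m/4$, so Theorem 13(i) is also tight for every height. The bound in Corollary 15 decreases from $4/3$ at $\gamma=2$ to $4\rho/(4\rho-1)$ at $\gamma=\rho+1$. For paving matroids of rank $\rho\ge2$, which have no circuit with fewer than $\rho$ elements, the gap is at most $2\rho/(2\rho-1)$.*

## 5. Upper bound for weighted rank functions

A weighted rank function is a nonnegative combination of rank functions of restrictions. Under mutual independence this transfers unweighted bounds to the weighted case (Yan, 2011). Under pairwise independence one distribution must serve all the restrictions at once, and we obtain weaker constants.

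**Theorem 17** *Let $w\in\mathbb R_+^n$ and $x\in[0,1]^n$. Then $f_w^+(x)/f_w^{++}(x)$ is at most*

*i) $2k/(2k-1)$ if $M$ is $k$-uniform with $k\in[n]$;*

*ii) $k/(k-1)$ if $M$ is the $k$-fold union of any matroid and $k\ge2$.*

**Proof** (i) Let $y\in P(M)$. By Lemma 8 and Theorem 9, there is a pairwise independent $S$ with marginals $y$ and $\mathbb E(|S|-k)_+\le1/4$. Fix $A\subseteq[n]$, and put $X=|S\cap A|$ and $\mu=y(A)$. We claim that
$$\mathbb E(X-k)_+\le\frac{\mu}{2k}.$$
If $\mu\ge k/2$, this follows from $X\le|S|$. If $\mu<k/2$, it follows from $(X-k)_+\le(X-\mu)^2/(4(k-\mu))$, since pairwise independence gives $\operatorname{Var}X\le\mu$.

With $A_\tau=\{i:w_i>\tau\}$, we have $\nu_w(S)=\int_0^\infty(|S\cap A_\tau|-k)_+\,d\tau$. Therefore
$$\nu_w^{--}(y)\le\frac{w\cdot y}{2k},\tag{9}$$
and Lemma 5(ii) completes this case.

(ii) Let $M=N^k$, where $N$ has rank function $r$, and put $G(y)=\nu_w^{--}(y)-w\cdot y/k$. By Lemma 5(ii) it suffices to show $G\le0$ on $P(M)$. We use induction on $n$, the case $n=0$ being trivial. Let $x$ now denote a maximizer of $G$ over $P(M)$, and suppose $G(x)>0$.

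*Reductions.* By induction applied to restrictions of $N$, we have $G\le0$ at points of $P(M)$ with a zero coordinate. So $x>0$, and $N$ has no loops.

No nonempty proper $A$ satisfies $x(A)=k\,r(A)$. Otherwise, by (1), the two restrictions of $x$ lie in $P((N|A)^k)$ and $P((N/A)^k)$. The union of an independent set from each of these matroids is independent in $M$. Sampling the two parts independently and using induction would give $G(x)\le0$.

Let $J=\{i:x_i<1\}$. The set $[n]\setminus J$ is independent, because its indicator is at most $x$. Hence $J\ne\emptyset$, since otherwise $\nu_w=0$.

Let $q$ be a certificate for $\nu_w$ at $x$, and put $\tilde q(y)=q(y)-w\cdot y/k$. Then $\tilde q\le G$ on $[0,1]^n$, and $x$ maximizes $\tilde q$ over $P(M)$ with value $G(x)$. If $x([n])<k\,r([n])$, then $\tilde q$ is constant along any one coordinate in $J$. Lowering that coordinate to zero gives a contradiction.

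So $x([n])=k\,r([n])$ and $x\in B(M)$. If $r([n])=1$, then $M$ is $k$-uniform and (9) gives $G(x)\le0$. Therefore $x([n])\ge2k$.

*Bounding the multiplier.* Fix the coordinates outside $J$ at one, and apply Lemma 6 to $\tilde q$ as a polynomial on $\mathbb R^J$. Since $\tilde q(1_{[n]\setminus J})\le0$, equation (4) gives $\sigma(x|_J)\le\lambda$.

Let $i$ have the minimum weight $w_{\min}$, and let $l\in J$. For small $\varepsilon>0$, the point $x'=x+\varepsilon1_l$ lies in $[0,1]^n$ and the point $x''=x'-\varepsilon1_i$ lies in $P(M)$. Adding $i$ to a set raises $\nu_w$ by at most $w_i$, so Lemma 5(i) gives $G(x')\le G(x'')+\varepsilon w_{\min}$. Thus
$$G(x)+\varepsilon\lambda=\tilde q(x')\le G(x')\le G(x)+\varepsilon w_{\min}.$$
It follows that $\sigma(x|_J)\le\lambda\le w_{\min}$.

*Rounding.* Put $u_i=0$ outside $J$, and apply Lemma 7 with $a=w/k$ and with $c$ attaining $\sigma(x|_J)$. We obtain a basis $S$ such that $z=1_S-x$ is supported on $J$ and
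$$\Big\|\sum_iz_iu_i\Big\|^2-\frac{w\cdot z}k\le2\sigma(x|_J)\le2w_{\min}\le\frac{w\cdot x}k.$$
The last inequality uses $x([n])\ge2k$. By (3),
$$0\ge q(1_S)=G(x)-\Big\|\sum_iz_iu_i\Big\|^2+\frac{w\cdot(x+z)}k\ge G(x),$$
which contradicts $G(x)>0$. ■

## 6. Conclusions and a conjecture

We determined the worst-case pairwise independent correlation gap, over all marginal probabilities, for three classes of unweighted rank functions: $k$-uniform matroids, $k$-fold unions, and loopless matroids of given rank and girth. For $k$-fold unions the gap is $1+1/(4k-1)$, against $1+\Theta(k^{-1/2})$ under mutual independence. The bounds concern a single matroid. They do not extend to arbitrary sums of rank functions, which include the coverage counterexamples cited in Section 1.

For weighted rank functions of $k$-fold unions with $k\ge2$, Corollary 14 and Theorem 17 place the worst-case gap between $1+1/(4k-1)$ and $1+1/(k-1)$. This settles the order in $k$ but not the constant. We expect the lower value to be the correct one.

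**Conjecture 18** *For $k\ge2$, every weighted rank function $f_w$ of a $k$-fold union satisfies $f_w^+(x)/f_w^{++}(x)\le4k/(4k-1)$ for all $x\in[0,1]^n$.*

## Appendix A. Appendix

### A.1. Proof of Lemma 5

(i) Add each $i$ to $T$ with probability $(x_i-y_i)/(1-y_i)$, read as zero when $y_i=1$. Use coins that are independent of each other and of $T$. The resulting set $S$ has marginals $x$. The event $i\in S$ depends only on the event $i\in T$ and on coin $i$, so $S$ is pairwise independent.

(ii) Draw $S$ from a distribution attaining $f_w^+(x)$, and let $T$ be a maximum-weight independent subset of $S$. Then $y=\mathbb E\,1_T$ lies in $P(M)$ and satisfies $y\le x$ and $w\cdot y=f_w^+(x)$. Part (i) and the monotonicity of $f_w$ give $f_w^{++}(x)\ge f_w^{++}(y)=w\cdot y-\nu_w^{--}(y)$. ■

### A.2. Proof of Lemma 11

(i) Write $\operatorname{cl}$ for closure in $M$, and $X^\circ$ for the union of the circuits of $M$ contained in $X$. The closure of a union of circuits is a cyclic flat. If $X$ is a flat, then $X^\circ$ is a cyclic flat, since it is obtained by removing the coloops of $M|X$.

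If $Z$ is a cyclic flat of $M|A$, then $\operatorname{cl}(Z)$ is a cyclic flat of $M$, and $\operatorname{cl}(Z)\cap A=Z$.

If $Y$ is a cyclic flat of $M/A$, then $Y\cup A$ is a flat of $M$, so $(Y\cup A)^\circ$ is a cyclic flat of $M$. Every circuit of $M/A$ has the form $C\setminus A$ for a circuit $C$ of $M$. Hence $(Y\cup A)^\circ\setminus A=Y$.

Both maps therefore preserve strict inclusions. Moreover $Z\subseteq A^\circ\subseteq(Y\cup A)^\circ$, and the last set is a flat, so $\operatorname{cl}(Z)\subseteq(Y\cup A)^\circ$. The images of longest chains in $M|A$ and $M/A$ thus form a chain in $M$ with at least $h(M|A)+h(M/A)$ strict inclusions.

(ii) When there are no loops or coloops, $\emptyset$ and $[n]$ are distinct cyclic flats. If there are no others, every circuit has closure $[n]$ and so has $f([n])+1$ elements. Then $M$ is uniform. ■
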